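# Convex Gap Functions and Sharp Error Bounds for Monotone Mixed Variational Inequalities on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, a monotone generalized mixed variational inequality with bounded domain on a finite-dimensional Hadamard manifold is reformulated by a convex and continuously differentiable gap function. This function provides a global bound for the proximal residual. The bound is of Hölder type if the manifold has dimension at most two or constant curvature, and of logarithmic type in general. On every other Hadamard manifold, the logarithm is shown to be optimal among all lower semicontinuous convex gap functions dominated by a power of the minimal residual: some Lipschitz monotone problem has a Lipschitz error bound near a solution, while every such gap function is exponentially small there.

**Keywords** Hadamard manifold · Generalized mixed variational inequality · Convex gap function · Global error bound · Constant curvature

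**Mathematics Subject Classification** 49J40 · 47H05 · 53C20 · 58E35

## 1 Introduction

A gap function replaces a variational inequality by a minimization problem, and an error bound says how much a small value of this function is worth; see [1]. In linear spaces, the minimization problem can be chosen convex if the operator is monotone. Indeed, the dual gap function is then a convex gap function, and on a bounded domain it lies between two powers of the residual. Yamashita and Fukushima [2] made both the regularized and the dual gap function unconstrained by Moreau–Yosida regularization, the second one becoming convex and differentiable. Set-valued and mixed versions of this approach appear in [3, 4].

Variational inequalities on Hadamard manifolds go back to Németh [5]. Li, Zhou and Huang [6] constructed gap functions for the generalized mixed problem in this setting, with the aim of applying Riemannian optimization methods, and proved error bounds under strong pseudomonotonicity. Their functions need not be convex, and their differentiability theorem assumes that an auxiliary minimizer is unique. Batista, Bento and Ferreira [7] considered the dual gap function on Hadamard manifolds and left its convexity open. The linear argument is not available, because the functions $x\mapsto\langle v,\exp_y^{-1}x\rangle$ are all affine only in flat space [8].

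We ask whether some convex gap function can take over the role of the dual gap function. The distance to the solution set is convex, but it need not be small at approximate solutions. We therefore call a gap function *admissible* if it is bounded by a multiple of a power of the minimal residual. Let $\rho$ be the proximal residual and $S$ the solution set. For monotone problems with bounded domain, under assumption (H) below, we prove the following.

1. There is an admissible, convex and continuously differentiable gap function $\Phi$.
2. In dimension at most two, and in constant curvature, $\rho\le C(\Phi^{1/3}+\Phi^{1/2})$, with $C$ independent of the curvature.
3. On every Hadamard manifold, $\rho\le C/\ln(1+1/\Phi)$. Here $C$ depends only on the manifold, a ball containing the domain, and a regularization parameter.
4. Every Hadamard manifold of dimension at least three and non-constant curvature carries a Lipschitz monotone problem such that, near one solution, $d(x,S)\le\frac32\rho(x)$, whereas each admissible lower semicontinuous quasiconvex gap function is at most $Ce^{-c/d(x,S)}$.

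Thus, only two behaviors occur, and the logarithmic one is attained, for instance, on positive definite matrices. To our knowledge, neither this dichotomy nor the logarithmic bound has appeared in the literature.

The proofs concern convex hulls of approximate solutions. In linear spaces, such hulls are controlled by the results of Zarantonello [9] and Bruck [10] on nonexpansive mappings. For the third statement, we combine Minty's parametrization [11], the double regularization of Lasry and Lions [12], and the idea of convexifying by a parabolic equation [13, 14]; the logarithm of a resolvent parameter serves as time. The closest geometric result to the fourth statement is due to Lytchak and Petrunin [15], who showed that curvature obstructs geodesics from lying in convex hypersurfaces.

Section 2 collects the notation and the basic facts. The convex gap function is constructed in Sect. 3, and its global error bounds are proved in Sect. 4. Their sharpness and the dichotomy are the subject of Sect. 5.

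## 2 Preliminaries

Throughout, $M$ is a smooth Hadamard manifold of finite dimension $n$, with Levi-Civita connection $\nabla$ and curvature tensor $\mathrm{Rm}$. Convexity always means geodesic convexity, and a function is quasiconvex iff its sublevel sets are convex. We use the following standard facts; see [6, 16].

**Proposition 2.1**

(i) *The distance $d$ is convex on $M\times M$, the distance to a closed convex set is convex, and $\operatorname{Hess}d^2(o,\cdot)\ge2$ for every $o\in M$.*

(ii) *For any $x,y,z\in M$,*
$$\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle+\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle\ge d^2(x,y).$$

(iii) *If $\phi$ is proper, lower semicontinuous and convex, then $\phi+\frac12d^2(z,\cdot)$ has a unique minimizer $y=P^\phi(z)$. The mapping $P^\phi$ is nonexpansive, and $\exp_y^{-1}z$ belongs to*
$$\partial\phi(y):=\{u\in T_yM:\ \phi(x)\ge\phi(y)+\langle u,\exp_y^{-1}x\rangle,\ \forall x\in M\}.$$

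(iv) *The fixed point set of a nonexpansive self-mapping of $M$ is closed and convex.*

**Definition 2.1** A set-valued vector field $F$ is monotone on $K\subseteq M$ iff
$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0,\quad\forall x,y\in K,\ u\in F(x),\ v\in F(y).$$

The generalized mixed variational inequality of [6] asks for $x^*\in\operatorname{dom}\phi$ such that
$$\exists u^*\in F(x^*):\quad\langle u^*,\exp_{x^*}^{-1}y\rangle+\phi(y)-\phi(x^*)\ge0,\quad\forall y\in M.\tag{1}$$
Fix $o\in M$, and write $B_R$ for the closed ball of radius $R>0$ about $o$. The following assumption is in force throughout.

**(H)** The function $\phi$ is proper, lower semicontinuous and convex, and $K:=\overline{\operatorname{dom}\phi}\subseteq B_R$. On $K$, the field $F$ is monotone and upper semicontinuous, with non-empty, compact and convex values.

The field $A:=F+\partial\phi$ is monotone, and the solution set of (1) is $S=\{x:0\in A(x)\}$.

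**Lemma 2.1** *For every continuous vector field $X$ on $K$, there is $y\in K$ with $-X(y)\in A(y)$. In particular, $S\neq\emptyset$.*

*Proof* The bundle $TM$ is trivial. By Cellina's approximate selection theorem [17, Theorem 9.2.1], there are continuous fields $F_j$ on $K$ whose graphs lie within $1/j$ of the compact graph of $F$. Since $K$ is a retract of $B_R$, Brouwer's theorem gives a fixed point $y_j$ of $y\mapsto P^\phi(\exp_y(-F_j(y)-X(y)))$. Hence $-F_j(y_j)-X(y_j)\in\partial\phi(y_j)$. The graph of $\partial\phi$ is closed, so any cluster point of $\{y_j\}$ has the required property. □

Taking $X(y)=-\exp_y^{-1}x$, we obtain for each $x\in M$ a point $Jx\in K$ with $\exp_{Jx}^{-1}x\in A(Jx)$. This is the resolvent of $A$ [18]. The *proximal residual* and the *minimal residual* are
$$\rho(x):=d(x,Jx),\qquad m(x):=\inf\{\|u\|:u\in A(x)\},$$
where $\inf\emptyset=+\infty$.

**Lemma 2.2** *The mapping $J$ is single-valued and nonexpansive, and $S$ is closed and convex. The function $\rho$ is 2-Lipschitz, vanishes exactly on $S$, and satisfies $\rho\le m$.*

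*Proof* Let $v=\exp_z^{-1}x\in A(z)$ and $v'=\exp_{z'}^{-1}x'\in A(z')$. By monotonicity and the first variation formula, the convex function $t\mapsto d(\exp_ztv,\exp_{z'}tv')$ has a nonnegative right derivative at $0$. Thus $d(z,z')\le d(x,x')$. Moreover, $S$ is the fixed point set of $J$. Finally, for $u\in A(x)$, monotonicity gives $\rho^2(x)\le-\langle u,\exp_x^{-1}Jx\rangle\le\|u\|\rho(x)$. □

**Definition 2.2** A function $g:M\to[0,+\infty]$ is a *gap function* for (1) iff its zero set is $S$. It is *admissible* iff $g\le\gamma m^\theta$ for some $\gamma,\theta>0$.

*Remark 2.1* The gap functions $f_\alpha$ and $\varphi_{f,\alpha,\lambda}$ of [6] are admissible, since the subgradient inequality gives $\varphi_{f,\alpha,\lambda}\le f_\alpha\le\frac\alpha2m^2$.

## 3 A Convex Gap Function for Generalized Mixed Variational Inequalities

The dual gap function of (1) is
$$h(x):=\sup\{\langle v,\exp_y^{-1}x\rangle+\phi(x)-\phi(y):\ y\in\operatorname{dom}\phi,\ v\in F(y)\}.$$
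It is lower semicontinuous and equals $+\infty$ outside $\operatorname{dom}\phi$.

**Lemma 3.1** *For all $x,y\in M$ and $u\in A(y)$,*
$$\langle u,\exp_y^{-1}x\rangle\le h(x).\tag{2}$$
*Moreover, $\rho^2\le h\le2Rm$.*

*Proof* The subgradient inequality gives (2), and the choice $y=Jx$ gives $\rho^2\le h$. If $u\in A(x)$, then every term in the definition of $h(x)$ is at most $-\langle u,\exp_x^{-1}y\rangle\le2R\|u\|$. □

Let $\check h$ be the largest lower semicontinuous convex minorant of $h$. For a fixed $\lambda>0$, define
$$\Phi(x):=\min_{z\in M}\{\check h(z)+\lambda d^2(x,z)\}.$$
By Proposition 2.1(iii), the minimizer $z(x)$ is unique and depends continuously on $x$. For $\varepsilon>0$, let $E_\varepsilon:=\{h\le\varepsilon\}$, and let $H_\varepsilon$ be the closed convex hull of $E_\varepsilon$. Then $S\subseteq E_\varepsilon\subseteq H_\varepsilon\subseteq K$.

**Lemma 3.2** *For any $x\in M$ and $\varepsilon>0$, one has $d(x,H_\varepsilon)\le2R\Phi(x)/\varepsilon+\sqrt{\Phi(x)/\lambda}$. Consequently,*
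$$\rho(x)\le\max_{H_\varepsilon}\rho+\frac{4R}{\varepsilon}\Phi(x)+2\sqrt{\Phi(x)/\lambda}.\tag{3}$$

*Proof* The convex function $\frac\varepsilon{2R}d(\cdot,H_\varepsilon)$ vanishes on $E_\varepsilon$ and is at most $\varepsilon$ on $K$. It is therefore a minorant of $h$, and hence of $\check h$. It remains to use $\check h(z(x))\le\Phi(x)$, $\lambda d^2(x,z(x))\le\Phi(x)$ and Lemma 2.2. □

**Theorem 3.1** *Under (H), $\Phi$ is an admissible, convex and continuously differentiable gap function for (1), and $\operatorname{grad}\Phi(x)=-2\lambda\exp_x^{-1}z(x)$.*

*Proof* The function $\check h(z)+\lambda d^2(x,z)$ is jointly convex, so $\Phi$ is convex. Being finite, it has a subgradient at each $x$. It also has the smooth majorant $\check h(z(x))+\lambda d^2(\cdot,z(x))$, which touches it at $x$. This proves differentiability and the formula for the gradient.

Since $0\le\Phi\le h\le2Rm$, it remains to show that $\Phi(x)=0$ implies $x\in S$. By Lemma 3.2, such an $x$ lies in every $H_\varepsilon$. The compact sets $E_\varepsilon$ decrease to $S$ as $\varepsilon\downarrow0$. Hence, for each $r>0$, the closed convex set $\{d(\cdot,S)\le r\}$ contains $E_\varepsilon$, and thus $H_\varepsilon$, for small $\varepsilon$. Therefore $x\in S$. □

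*Remark 3.1* (i) If $M=\mathbb R^n$, then $\check h=h$, and $\Phi$ is the Moreau–Yosida regularization of the dual gap function, as in [2].

(ii) The quadratic bounds of [6, Theorem 4.1] survive convexification. Suppose, in addition to (H), that $x^*\in S$, $\mu>0$, and
$$\langle v,\exp_y^{-1}x^*\rangle+\phi(x^*)-\phi(y)\le-\mu d^2(y,x^*),\quad\forall y\in\operatorname{dom}\phi,\ v\in F(y).$$
Taking for $y$ the midpoint of $x$ and $x^*$ gives $h\ge\frac\mu4d^2(\cdot,x^*)$. The right-hand side is convex, so
$$\tfrac12\min\{\mu/4,\lambda\}\,d^2(x,x^*)\le\Phi(x)\le\lambda d^2(x,x^*).$$

## 4 Global Error Bounds

In this section, we bound $\rho$ by $\Phi$ without strong monotonicity. In view of (3), it suffices to estimate $\rho$ on $H_\varepsilon$.

**Theorem 4.1** *Suppose that (H) holds, and that $n\le2$ or $M$ has constant curvature. Then*
$$\rho(x)\le3\,(2R\,\Phi(x))^{1/3}+2\sqrt{\Phi(x)/\lambda},\quad\forall x\in M.$$

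*Proof* In these manifolds, each set $\{y:\langle u,\exp_b^{-1}y\rangle\ge0\}$ with $u\ne0$ is bounded by a totally geodesic hypersurface, and is therefore convex [19].

Suppose that $x\in H_\varepsilon$ and $\rho^2(x)>\varepsilon$. Put $z=Jx$, $t=\varepsilon/\rho^2(x)<1$ and $b=\exp_z(t\exp_z^{-1}x)$. For $y\in E_\varepsilon$, Proposition 2.1(ii) and (2) give
$$\langle\exp_b^{-1}z,\exp_b^{-1}y\rangle\ge t^2\rho^2(x)-t\varepsilon=0.$$
By convexity, this inequality holds for all $y\in H_\varepsilon$. It fails for $y=x$, a contradiction. Thus $\rho\le\sqrt\varepsilon$ on $H_\varepsilon$. For $x\notin S$, apply (3) with $\varepsilon=(2R\Phi(x))^{2/3}$. □

We turn to an arbitrary Hadamard manifold. Identify $M$ with $\mathbb R^n$ by normal coordinates at $o$. Euclidean norms, products and derivatives are denoted by $|\cdot|$, a dot and $D$. For $\xi\in\mathbb R^n$, put $N(x,\xi):=\sum_k\xi_k\Gamma^k(x)$, where $\Gamma^k$ is the symmetric matrix of Christoffel symbols. Then
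$$\operatorname{Hess}\chi=D^2\chi-N(x,D\chi)$$
for smooth $\chi$, and
$$\xi\cdot\big(\exp_x^{-1}x'-(x'-x)\big)=\tfrac12N(x,\xi)(x'-x,x'-x)+O(|\xi||x'-x|^3).\tag{4}$$

Let $C_0$ bound the Euclidean norm of every covector of Riemannian norm at most one over $B_{R+3}$, and let $C_1:=2R+4+C_0^2$. Fix $t\in(0,1]$ so small that $tC_0\le1$, $2tC_1<1$, and
$$\|N(x,\xi)\|\le\frac1{2t},\qquad\big|\xi\cdot\big(\exp_x^{-1}x'-(x'-x)\big)\big|\le\frac{|x'-x|^2}{4t}\tag{5}$$
whenever $x,x'\in B_{R+3}$ and $|\xi|\le C_0$. The matrix
$$N_t(z,\xi):=N(I+tN)^{-1},\quad\text{where }N=N(z-t\xi,\xi),$$
depends smoothly on $z\in B_{R+2}$ and $|\xi|\le C_0$.

In Lemmas 4.1–4.3, we fix $\varepsilon=e^{-L}$ with $L\ge1$. The positive constants $c$ and $C$ depend only on $M$, $o$ and $R$, and $C$ may change from line to line.

**Lemma 4.1** *There are locally Lipschitz functions $w$ and $\xi$ of $(z,\tau)\in B_{R+2}\times\mathbb R$, with $0\le w\le C_1$, $\xi\in\mathbb R^n$ and $|\xi|\le C_0$, that have the following properties.*

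(i) *The function $\xi$ is $C$-Lipschitz in $z$. Put $\omega:=D_zw+\partial_\tau\xi-\xi$. At almost every $(z,\tau)$, for all $k\in\mathbb R^n$ and $\sigma\in\mathbb R$,*
$$\partial_k\xi\cdot k+\sigma\,\omega\cdot k+\sigma^2\partial_\tau w\ge N_t(z,\xi)(k,k),\tag{6}$$
$$|\partial_\tau\xi|^2+|\omega|^2\le C\,\partial_\tau w.\tag{7}$$
*In particular, $w$ is nondecreasing in $\tau$.*

(ii) *For all $z,z',\tau$,*
$$w(z',\tau-1)-C|z'-z|^2\le w(z,\tau)+\xi(z,\tau)\cdot(z'-z)\le w(z',\tau+1)+C|z'-z|^2.$$

(iii) *If $x'\in E_\varepsilon$, then $w(z,\tau)-\frac1{2t}|z-x'|^2\le\varepsilon(1+e^\tau)$ for all $z,\tau$.*

(iv) *For any $x\in K$ and $\tau\in\mathbb R$, there is $z\in B_{R+1}$ with*
$$\rho(x)\le2\big[w(z,\tau)-\tfrac1{2t}|z-x|^2\big]+e^{-\tau}.$$

*Proof* The function $d_\varepsilon:=\sqrt{\varepsilon^2+d^2}$ is smooth and convex on $M\times M$. Its partial gradients have norm at most one, and its Hessian in the second variable is at least $\varepsilon^2/d_\varepsilon^3$. For $(x,\tau)\in B_{R+3}\times\mathbb R$, the field $X:=e^{-\tau}\operatorname{grad}d_\varepsilon(x,\cdot)$ is thus strongly monotone on $K$, with a modulus $\mu>0$ that is locally uniform in $(x,\tau)$. By Lemma 2.1, there is $y\in K$ with $-X(y)\in A(y)$.

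Let primes refer to a second pair $(x',\tau')$. Since $A$ is monotone,
$$\langle X(y),\exp_y^{-1}y'\rangle+\langle X'(y'),\exp_{y'}^{-1}y\rangle\ge0.\tag{8}$$
It follows that $\mu\,d(y,y')\le\|X'(y')-X(y')\|$. So $y$ is unique and locally Lipschitz in $(x,\tau)$. Put
$$f:=d_\varepsilon(x,y),\qquad\xi:=(D_xd_\varepsilon)(x,y),$$
$$\Delta:=f'-f-\xi\cdot\exp_x^{-1}x',\qquad\Delta':=f-f'-\xi'\cdot\exp_{x'}^{-1}x.$$
Joint convexity of $d_\varepsilon$ gives $e^{-\tau}\Delta\ge\langle X(y),\exp_y^{-1}y'\rangle$, and likewise for $\Delta'$. By (8),
$$\Delta+e^{\tau-\tau'}\Delta'\ge0.\tag{9}$$

Now set $z:=x+t\xi$ and $w:=f+\frac t2|\xi|^2\in[0,C_1]$. For $\tau=\tau'$, (5) and (9) give $(\xi'-\xi)\cdot(x'-x)\ge-|x'-x|^2/(2t)$. Hence
$$|x'-x|\le2|z'-z|,\qquad|\xi'-\xi|\le3|z'-z|/t.$$
Every $z\in B_{R+2}$ is attained, by Brouwer's theorem applied to $x\mapsto z-t\xi(x,\tau)$ on $B_{R+3}$. If the same $z$ is attained at $(x,\tau)$ and $(x',\tau')$, the first estimate gives $|x'-x|\le2t|\xi(x',\tau)-\xi(x',\tau')|$. We may therefore regard $x$, $\xi$ and $w$ as locally Lipschitz functions of $(z,\tau)$.

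With $\Lambda:=w'-w-\xi\cdot(z'-z)$, substitution gives
$$\begin{aligned}\Delta&=\Lambda-\tfrac t2|\xi'-\xi|^2-\xi\cdot\big(\exp_x^{-1}x'-(x'-x)\big),\\ \Delta'&=-\Lambda+(\xi'-\xi)\cdot(z'-z)-\tfrac t2|\xi'-\xi|^2-\xi'\cdot\big(\exp_{x'}^{-1}x-(x-x')\big).\end{aligned}\tag{10}$$

(i) At a point of differentiability, take $(z',\tau')=(z,\tau)+r(k,\sigma)$, and denote derivatives in $r$ at $0$ by a dot. Write (9) as $\Delta+\Delta'+(e^{-r\sigma}-1)\Delta'\ge0$, divide by $r^2$, and let $r\to0$. By (4) and (10),
$$\dot\xi\cdot k+\sigma(\dot w-\xi\cdot k)\ge t|\dot\xi|^2+N(x,\xi)(k-t\dot\xi,k-t\dot\xi).\tag{11}$$
The left-hand sides of (6) and (11) coincide. The minimum of the right-hand side of (11) over all vectors $\dot\xi$ is $N_t(z,\xi)(k,k)$. This proves (6).

For $k=0$ and $\sigma=1$, (5) and (11) give $\partial_\tau w\ge\frac t2|\partial_\tau\xi|^2$. The discriminant of (6) with respect to $\sigma$ gives $(\omega\cdot k)^2\le C|k|^2\partial_\tau w$. This proves (7).

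(ii) The last term in each line of (10) has absolute value at most
$$\frac{|x'-x|^2}{4t}\le\frac{|z'-z|^2}t+\frac t3|\xi'-\xi|^2.$$
Hence $\Delta\le\Lambda+C|z'-z|^2$ and $\Delta'\le-\Lambda+C|z'-z|^2$. Insert these bounds into (9) with $\tau'=\tau\pm1$.

(iii) Let $x,y,f$ belong to $(z,\tau)$, and let $x'\in E_\varepsilon$. Convexity of $d_\varepsilon$ and (2) give
$$\varepsilon=d_\varepsilon(x',x')\ge f+\xi\cdot\exp_x^{-1}x'+e^\tau\langle X(y),\exp_y^{-1}x'\rangle\ge f+\xi\cdot\exp_x^{-1}x'-e^\tau\varepsilon.$$
On the other hand, by (5),
$$w-\frac{|z-x'|^2}{2t}=f+\xi\cdot(x'-x)-\frac{|x'-x|^2}{2t}\le f+\xi\cdot\exp_x^{-1}x'.$$

(iv) Take the $z$ and $y$ that belong to $(x,\tau)$. The bracket equals $f\ge d(x,y)$, and $m(y)\le\|X(y)\|\le e^{-\tau}$. Apply Lemma 2.2. □

Next, we smooth $w$. Let $\pi(\tau):=\frac14e^{-|\tau|/2}$, and let $W:=\pi*w$ be the convolution in $\tau$.

**Lemma 4.2** *For each $\ell\in(0,1]$, there is a continuous function $\bar w:B_{R+1}\times\mathbb R\to[0,C_1]$, differentiable in $\tau$, such that*
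$$W(z,\tau-1)-C\ell^2\le\bar w(z,\tau)\le W(z,\tau+1)+C\ell^2.\tag{12}$$
*Moreover, let $x\in B_R$, and let $z$ attain*
$$g(x,\tau):=\max_{z\in B_{R+1}}\big\{\bar w(z,\tau)-\tfrac1{2t}|z-x|^2\big\}.$$
*Then $g(\cdot,\tau)$ has a smooth minorant $\chi$ near $x$, with $\chi(x)=g(x,\tau)$ and*
$$\operatorname{Hess}\chi(x)\ge-C\Theta,\qquad\Theta:=\ell^2+\ell^{-2}\partial_\tau\bar w(z,\tau).$$

*Proof* Fix a smooth even cut-off function $\beta$, supported in $|y|<1$ and equal to one for $|y|\le\frac12$. Let $\zeta$ be the probability density on $\mathbb R^n$ proportional to $\beta^2(y)\exp(-\sqrt{1+|y|^2/\ell^2})$. Its normalizing factor is at most $C\ell^{-n}$, and the exponential is at most $e^{-1/(2\ell)}$ where $D\beta\ne0$. Hence
$$\int|y|^2\zeta\,dy\le C\ell^2,\qquad\frac{|D\zeta|^2}{\zeta}\le2\ell^{-2}\zeta+C\ell^2\quad\text{on }\{\zeta>0\}.\tag{13}$$
Put $\kappa:=\zeta\pi$ and $\kappa_1:=\zeta\,(\pi-\pi')$. These are probability densities on $\mathbb R^n\times\mathbb R$ with $\frac12\kappa\le\kappa_1\le\frac32\kappa$. Define $\bar w:=\kappa*w$. Averaging Lemma 4.1(ii) gives (12), because $\zeta$ is even.

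Since $\int\partial_\tau w\,d\tau\le C_1$, inequality (7) ensures that the integrals below converge. Integration by parts in $\tau$ gives $\kappa*(\xi-\partial_\tau\xi)=\kappa_1*\xi$, so
$$D_z\bar w=\kappa_1*\xi+\kappa*\omega.\tag{14}$$
Let $|k|=1$. Apply (6) at $(z-y,\tau-r)$ with $\sigma=(\partial_k\kappa/\kappa_1)(y,r)$, multiply by $\kappa_1(y,r)$, and integrate. By (14), the first two terms add up to $\partial_k^2\bar w$. Thus
$$\partial_k^2\bar w+\frac{(\partial_k\kappa)^2}{\kappa_1}*\partial_\tau w\ge\kappa_1*N_t(\cdot,\xi)(k,k).\tag{15}$$
By (13), the second term on the left is at most $C\Theta$.

To evaluate the right-hand side, note that (7) and Jensen's inequality give
$$\kappa*(|\partial_\tau\xi|+|\omega|)\le C\sqrt{\partial_\tau\bar w}\le C\Theta.$$
Since $\int_{|r|}^\infty\pi=2\pi(r)$, it follows that
$$\iint\kappa(y,r)\,|\xi(z-y,\tau-r)-\xi(z-y,\tau)|\,dy\,dr\le2\,\kappa*|\partial_\tau\xi|\le C\Theta.$$
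We may therefore replace $\xi(z-y,\tau-r)$ by $\xi(z-y,\tau)$ in (14) and (15), at the cost of $C\Theta$.

Put $\hat\xi:=\int\zeta(y)\xi(z-y,\tau)\,dy$. Then $|\xi(z-y,\tau)-\hat\xi|\le C(|y|+\ell)$. Expand $N_t$ about $(z,\hat\xi)$. The first-order terms have mean zero, and the remainder has mean $O(\ell^2)$. We conclude that
$$|D_z\bar w-\hat\xi|\le C\Theta,\qquad D_z^2\bar w\ge N_t(z,\hat\xi)-C\Theta I.\tag{16}$$

Now let $z$ attain $g(x,\tau)$. Comparison with the choice $z=x$ shows that $|z-x|^2\le2tC_1<1$. So $z$ is an interior point, and $p:=D_z\bar w(z,\tau)=(z-x)/t$. Let $\hat N:=N(z-t\hat\xi,\hat\xi)$ and $P:=I+t\hat N$. Using $z+P(x'-x)$ as a competitor for $g(x',\tau)$ gives the minorant
$$\chi(x'):=\bar w\big(z+P(x'-x),\tau\big)-\tfrac t2\big|p+\hat N(x'-x)\big|^2.$$
It satisfies $D\chi(x)=p$ and, by (16),
$$D^2\chi(x)=P(D_z^2\bar w)P-t\hat N^2\ge\hat N-C\Theta I.$$
Finally, $x=z-tp$, $|p|\le1/t$ and (16) give $\|\hat N-N(x,p)\|\le C\Theta$. This proves the bound for the Riemannian Hessian. □

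Define the nondecreasing function
$$\eta(\tau):=\max\big\{W(z,\tau)-\tfrac1{2t}|z-x|^2:\ x\in H_\varepsilon,\ z\in B_{R+1}\big\}\in[0,C_1].$$

**Lemma 4.3** *If $1/L\le\ell^2\le1$, $T>0$ and $\bar\tau\le L/2$, then*
$$\eta(\bar\tau-T-2)\le2e^{-c\ell^2T}\eta(\bar\tau)+C\ell^2.$$

*Proof* Use Lemma 4.1(iii) at parameters up to $3L/4$, and $w\le C_1$ at larger ones. This gives
$$W(z,\tau)-\tfrac1{2t}|z-x|^2\le Ce^{-L/8}\le C\ell^2,\quad\forall x\in E_\varepsilon,\ \tau\le L/2.\tag{17}$$
Put $\tau_1:=\bar\tau-1$, $\tau_0:=\tau_1-T$, and
$$q:=2-\frac{d^2(o,\cdot)}{R^2},\qquad b(\tau):=\eta(\bar\tau)e^{c\ell^2(\tau-\tau_1)}+C_2\ell^2.$$
Note that $1\le q\le2$ on $K$. Consider the continuous function
$$G(x):=\max_{\tau_0\le\tau\le\tau_1}\{g(x,\tau)-b(\tau)q(x)\}.$$
If $C_2$ is large, then (12) and (17) show that $G\le0$ on $E_\varepsilon$, and that $g(\cdot,\tau_1)-b(\tau_1)q\le0$ on $H_\varepsilon$.

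Suppose that $x\in H_\varepsilon$ and $G(x)>0$, and let $(z,\tau)$ attain $G(x)$. Then $\tau<\tau_1$, so
$$\partial_\tau\bar w(z,\tau)\le b'(\tau)q(x)\le2c\ell^2b(\tau).$$
By Lemma 4.2, $G$ has a smooth minorant $\chi-b(\tau)q$ that touches it at $x$. Its Hessian at $x$ is at least
$$2R^{-2}b(\tau)-C\big(\ell^2+2c\,b(\tau)\big).$$
This is positive when $c$ is small and $C_2$ is large.

Hence the restriction of $G$ to a non-constant geodesic segment in $H_\varepsilon$ has no positive interior maximum. The closed set $\{x\in H_\varepsilon:G(x)\le0\}$ is therefore convex. Since it contains $E_\varepsilon$, it equals $H_\varepsilon$. Taking $\tau=\tau_0$ and using (12), we get $\eta(\tau_0-1)\le2b(\tau_0)+C\ell^2$, which is the assertion. □

**Theorem 4.2** *Let $M$ be any Hadamard manifold of finite dimension, and suppose that (H) holds. There is a constant $C$, depending only on $M$, $B_R$ and $\lambda$, such that*
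$$\rho(x)\le\frac{C}{\ln\big(1+1/\Phi(x)\big)},\quad\forall x\in M\setminus S.$$

*Proof* We first show that
$$\max_{H_\varepsilon}\rho\le\frac CL,\quad\text{where }\varepsilon=e^{-L},\ L\ge1.\tag{18}$$
Since $\rho\le2R$ on $K$, we may assume that $L$ is large. Put $T_j:=2^jc^{-1}\ln8$, $\bar\tau_0:=L/2$ and $\bar\tau_j:=\bar\tau_{j-1}-T_j-2$. As long as $2^j\le L$, Lemma 4.3 with $\ell^2=2^{-j}$ gives
$$\eta(\bar\tau_j)\le\tfrac14\eta(\bar\tau_{j-1})+C2^{-j}.$$
By induction, $\eta(\bar\tau_j)\le C2^{-j}$. Also, $\bar\tau_0-\bar\tau_j\le C_32^j$ for some $C_3\ge1$. Taking the largest $j$ with $C_32^j\le L/4$, we obtain $\eta(L/4)\le C/L$.

Since $w$ is nondecreasing in $\tau$, we have $w(z,L/8)\le W(z,L/4)+C_1e^{-L/16}$. Lemma 4.1(iv) with $\tau=L/8$ now gives (18).

If $\Phi(x)\le e^{-2}$, apply (3) and (18) with $\varepsilon=\sqrt{\Phi(x)}$. Otherwise, (3) with $\varepsilon=1$ gives $\rho(x)\le C\Phi(x)\le C/\ln(1+1/\Phi(x))$. □

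*Remark 4.1* Suppose that $d(x,S)\le\gamma\rho^\theta(x)$ on some subset of $K$. On that subset, Theorem 4.2 gives $d(x,S)\le C[\ln(1+1/\Phi(x))]^{-\theta}$. In the setting of Theorem 4.1, one gets $d(x,S)\le C\Phi^{\theta/3}(x)$.

## 5 Sharpness of the Error Bounds

In this section, we show that Theorem 4.2 cannot be improved on any manifold outside the scope of Theorem 4.1. The solution set of our example is bounded by a convex hypersurface with exactly one flat direction at each point, and the curves tangent to this direction are not geodesics. To construct it, we use a scaling familiar from degenerate Monge–Ampère equations [20] and a local coercivity argument of the kind introduced by Kato [21].

**Lemma 5.1** *Suppose that $n\ge3$ and the curvature of $M$ is not constant. There are a $C^6$ hypersurface $\Sigma$ and a point $p\in\Sigma$ with the following properties. Let $s$ be the signed distance to $\Sigma$, and let $\nu:=\operatorname{grad}s$.*

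(i) *At each point of $\Sigma$, the restriction of $\operatorname{Hess}s$ to $T\Sigma$ has a one-dimensional kernel, spanned by a unit field $e$. Its other eigenvalues are greater than one.*

(ii) *The vector $\nabla_ee(p)$ is non-zero and orthogonal to $e$ and $\nu$.*

*Proof* Suppose that $\mathrm{Rm}(\nu,e)e$ were parallel to $\nu$ for every orthonormal pair $e,\nu$. Then the sectional curvature would depend only on the point, and it would be constant by Schur's theorem. So there are normal coordinates such that, at the origin,
$$\mathrm{Rm}(\nu,e)e\text{ is not parallel to }\nu\tag{19}$$
for $e=\partial_1$ and $\nu=\partial_n$.

We seek $\Sigma$ in the form $x_n+u(\bar x)=0$, where $\bar x=(x_1,\dots,x_{n-1})$. Up to a positive factor, $\operatorname{Hess}s$ on $T\Sigma$ is represented by
$$a=D^2u+B(\bar x,u,Du),$$
where $B$ is smooth and $B(0,0,0)=0$. For $a$ near $a_0:=\operatorname{diag}(0,2,\dots,2)$, let $\mathcal S(a):=\min\{a(X,X):X_1=1\}$ be the Schur complement. Its derivative is $X\otimes X$, where $X$ is the minimizer. We have to solve $\mathcal S(a)=0$.

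Put $y=\bar x/\varepsilon^2$ and $u=x_2^2+\dots+x_{n-1}^2+\varepsilon^5v(y)$. Then $a=a_0+\varepsilon D^2v+O(\varepsilon^2)$, and
$$\varepsilon^{-1}\mathcal S(a)=v_{11}+\varepsilon G(\varepsilon,y,v,Dv,D^2v),$$
where $G$ is smooth for bounded arguments and small $|\varepsilon|$.

We work on the torus $(\mathbb R/4\mathbb Z)^{n-1}$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $|y|<1$ and equal to one near $0$. Let $V=V(y_1)\ge0$ be smooth and periodic, with mean one, and zero near $0$. It suffices to solve
$$\mathcal N(v):=-v_{11}+Vv-\varepsilon\chi G=0.$$
Write $G^{ij}$ for the derivatives of $G$ with respect to $v_{ij}$. The matrix $Q^{ij}:=\delta_{i1}\delta_{j1}+\varepsilon\chi G^{ij}$ is a convex combination of $\partial_1\otimes\partial_1$ and $X\otimes X$. Hence $Q\ge0$ and $Q^{11}=1$.

Fix $k=n+12$. Let $v$ be smooth and range over a bounded subset of the Sobolev space $H^k$, and let $U:=\partial^\alpha v$ with $|\alpha|\le k$. The chain rule gives
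$$\partial^\alpha(\chi G)=\chi G^{ij}U_{ij}+\sum_{|\gamma|=|\alpha|+1}b_\gamma\,\partial^\gamma v+b_0,$$
with $b_\gamma$ bounded in $C^1$ and $b_0$ bounded in $L^2$. Indeed, the displayed terms account for all derivatives of $v$ of order above $k$. In each remaining product, all factors but one have order at most $k/2+2$, and these are bounded by Sobolev embedding.

Each integral $\int b_\gamma\,\partial^\gamma v\,\partial^\alpha v$ is bounded. To see this, exchange its two factors by $2|\alpha|+1$ integrations by parts, always moving a derivative from the factor of higher order. This changes the sign, and the error terms contain one derivative of $b_\gamma$ and two derivatives of $v$ of order $|\alpha|$. Since $Q-\partial_1\otimes\partial_1=O(\varepsilon)$ in $C^2$, we obtain
$$\int U\,\partial^\alpha\mathcal N(v)\ge\int\big(Q(DU,DU)+VU^2\big)-C\|U\|_2\sum_{|\gamma|<|\alpha|}\|\partial^\gamma v\|_2-O(\varepsilon).\tag{20}$$
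Here $C$ depends only on $V$ and $n$.

Let $\varphi(y_1)$ be periodic with $\varphi'=1-V$. The field $\varphi\,Q\partial_1$ has divergence $1-V+O(\varepsilon)$. Integrating against $U^2$ gives, for small $\varepsilon$,
$$\tfrac12\|U\|_2^2\le\int VU^2+2\|\varphi\|_\infty\|U\|_2\Big(\int Q(DU,DU)\Big)^{1/2}.$$
So the first integral on the right of (20) is at least $c\|U\|_2^2$, with $c>0$ depending only on $V$.

Equip $H^k$ with the Hilbert norm $\|v\|_*^2:=\sum_{|\alpha|\le k}\beta^{2|\alpha|}\|\partial^\alpha v\|_2^2$, where $0<\beta\le1$. For $\|v\|_*=1$, summation of (20) yields
$$\langle\mathcal N(v),v\rangle_*\ge c-C\beta-O(\varepsilon).$$
This is positive if first $\beta$ and then $\varepsilon$ is chosen small. Let $\Pi_j$ be the projection onto trigonometric polynomials of degree at most $j$; it is orthogonal for $\langle\cdot,\cdot\rangle_*$. By Brouwer's theorem, there is such a polynomial $v_j$ with $\|v_j\|_*\le1$ and $\Pi_j\mathcal N(v_j)=0$. A subsequence converges in $C^6$ to a solution of $\mathcal N(v)=0$.

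As $\varepsilon\to0$, the jet $(u,Du,D^2u)(0)$ tends to $(0,0,a_0)$. Let $p$ be the point of the graph over $\bar x=0$. For small $\varepsilon$, a small piece $\Sigma$ of the graph around $p$ satisfies (i), and (19) holds at $p$.

To prove (ii), write $\mathcal HX:=\nabla_X\nu$. Since $\mathcal He=0$ on $\Sigma$, we have $(\nabla_X\mathcal H)e=-\mathcal H\nabla_Xe$ for tangent $X$. The Codazzi equation and the symmetry of $\mathcal H$ give
$$\langle\mathrm{Rm}(\nu,e)e,X\rangle=\langle(\nabla_e\mathcal H)X-(\nabla_X\mathcal H)e,e\rangle=-\langle\mathcal HX,\nabla_ee\rangle.$$
By (19), $\nabla_ee(p)\ne0$. Finally, $\langle\nabla_ee,e\rangle=0$ and $\langle\nabla_ee,\nu\rangle=-\langle e,\mathcal He\rangle=0$. □

From now on, constants may depend on $\Sigma$. Extend $e$ to a neighborhood of $p$ in $M$ as a unit eigenvector for the smallest eigenvalue of $\operatorname{Hess}s$ on $\nu^\perp$. Decompose tangent vectors orthogonally as $X=X_0\nu+X_1e+X'$. Since $\nabla_\nu\nu=0$, near $p$ we have
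$$\operatorname{Hess}s(X,X)\ge\|X'\|^2-C|s|\,\|X\|^2,\qquad|\operatorname{Hess}s(e,e)|\le C|s|.\tag{21}$$
Put $k:=\frac13\|\nabla_ee(p)\|>0$. Choose a $C^2$ unit field $Y$, orthogonal to $e$ and $\nu$, with $Y(p)=-\nabla_ee(p)/(3k)$. Then $\langle\nabla_eY,e\rangle=3k$ at $p$. Hence, near $p$,
$$\langle\nabla_XY,X\rangle\ge2k\|X\|^2-C(X_0^2+\|X'\|^2).\tag{22}$$

For small $r>0$, let $K$ be the closed ball of radius $2r$ about $p$, and let $\psi:=\max\{d^2(p,\cdot)-r^2,0\}^4$. Define $F:=0$ where $s\le0$, and
$$F:=e^{-\psi/s}\Big[(2s+\psi)\,\nu-s\operatorname{grad}\psi+\tfrac15s\sqrt{2s+\psi}\;Y\Big]\quad\text{where }s>0.\tag{23}$$

**Lemma 5.2** *For small $r$, the field $F$ is Lipschitz and monotone on $K$.*

*Proof* The bracket in (23) has norm at most $C(s+\psi)$ and a bounded covariant derivative. So, where $s>0$,
$$\|F\|\le Cs(1+\psi/s)e^{-\psi/s}\le Cs,\qquad\|\nabla F\|\le C(1+\psi/s)^2e^{-\psi/s}\le C.$$
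Thus $F$ is Lipschitz. Along a geodesic $\gamma$, the Lipschitz function $\langle F,\gamma'\rangle$ has derivative zero almost everywhere on $\{s\circ\gamma\le0\}$. It therefore suffices to prove $\langle\nabla_XF,X\rangle\ge0$ where $s>0$.

Put
$$U:=2\ln s-\frac\psi s,\qquad q:=\frac2s+\frac\psi{s^2},\qquad b:=\frac{\sqrt q}5,$$
so that $F=e^U(\operatorname{grad}U+bY)$. Let $a:=X_0/s$ and $Z:=dU(X)=qX_0-d\psi(X)/s$. Differentiation gives $dq(X)=-Z/s-a\psi/s^2$, whence $|db(X)|\le b(|Z|+|a|)/2$. It also gives
$$\begin{aligned}e^{-U}\langle\nabla_XF,X\rangle={}&Z^2-2aZ+2a^2+q\operatorname{Hess}s(X,X)-\frac{\operatorname{Hess}\psi(X,X)}s\\&+\big(bZ+db(X)\big)\langle Y,X\rangle+b\langle\nabla_XY,X\rangle.\end{aligned}$$
Here $Z^2-2aZ+2a^2\ge\frac13(Z^2+a^2)$, and
$$\big|\big(bZ+db(X)\big)\langle Y,X\rangle\big|\le2b(|Z|+|a|)\|X'\|\le\tfrac16(Z^2+a^2)+\tfrac q2\|X'\|^2.$$
Moreover, $\operatorname{Hess}\psi\le Cr^2\sqrt\psi$ on $K$, while $\sqrt\psi/s\le5b$ and $qs=5b\sqrt{2s+\psi}$. Together with (21) and (22), this yields
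$$e^{-U}\langle\nabla_XF,X\rangle\ge\Big(\frac1{6s^2}-Cb\Big)X_0^2+\Big(\frac q2-Cb\Big)\|X'\|^2+b\big(2k-C\sqrt{2s+\psi}-Cr^2\big)\|X\|^2,$$
with $C$ independent of $r$. On $K$ we have $s\le2r$ and $\psi\le81r^8$. Since $bs^2=\frac15s\sqrt{2s+\psi}$ and $b/q\le\sqrt s$, all three coefficients are positive for small $r$. □

**Theorem 5.1** *Suppose that $n\ge3$ and the curvature of $M$ is not constant. There are a closed ball $K$, a Lipschitz monotone vector field $F$ on $K$, a solution $p\in\partial S$ of (1) with $\phi$ the indicator function of $K$, a neighborhood $\Omega$ of $p$, and constants $c,C>0$ such that the following hold.*

(i) *For all $x\in\Omega$, one has $d(x,S)\le\frac32\rho(x)$.*

(ii) *Let $g$ be lower semicontinuous and quasiconvex on $K$, with $g\le\gamma\|F\|^\theta$ on $K$ for some $\gamma,\theta>0$. Then*
$$g(x)\le\gamma\,C^\theta\exp\Big(-\frac{c\,\theta}{d(x,S)}\Big),\quad\forall x\in\Omega\setminus S.$$

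*In particular, (ii) applies to every admissible lower semicontinuous quasiconvex gap function.*

*Proof* Take $K$ and $F$ from Lemma 5.2, and let $\Omega$ be the open ball of radius $r/2$ about $p$. For small $r$, (23) gives $\langle F,\nu\rangle>0$ where $s>0$. So an interior point of $K$ is a solution iff $s\le0$ there. Since $S$ is convex and contains $p$, it follows that $S=K\cap\{s\le0\}$. Consequently, $d(x,S)=\max\{s(x),0\}$ on $\Omega$.

(i) Let $x\in\Omega$. Since $J$ is nonexpansive and $Jp=p$, we have $Jx\in\Omega$, where $\psi=0$. Hence
$$\rho(x)=\|F(Jx)\|\ge2\,d(Jx,S)\ge2\,d(x,S)-2\rho(x).$$

(ii) Let $x\in\Omega\setminus S$ and $\sigma:=s(x)\in(0,r/2)$. Put
$$P:=s-\sigma\Big(1+\frac{d^2(p,\cdot)}{4r^2}\Big),\qquad K_\sigma:=K\cap\{P\le0\}.$$
Then $x\in K_\sigma$. We claim that each $y\in K_\sigma\setminus\partial K$ is the midpoint of a non-constant geodesic segment in $K_\sigma$.

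This is clear if $P(y)<0$. If $P(y)=0$, then $0<s(y)\le2\sigma$ and $dP(\nu)\ge1-\sigma/r>0$. So there is a vector $X=e+X_0\nu$ at $y$ with $dP(X)=0$. By (21) and $\nabla_\nu\nu=0$,
$$\operatorname{Hess}P(X,X)\le2C\sigma-\frac\sigma{2r^2}<0,$$
provided that $r$ was chosen small. The geodesic with velocity $X$ proves the claim.

It follows that every continuous strictly convex function attains its maximum over $K_\sigma$ on $\partial K$. In particular, $K_\sigma\cap\partial K$ is non-empty; let $H$ be its closed convex hull. Apply this observation to $d(\cdot,H)+\varepsilon d^2(p,\cdot)$ and let $\varepsilon\downarrow0$. We obtain $K_\sigma\subseteq H$, so $x\in H$.

On $K_\sigma\cap\partial K$ we have $\psi=81r^8$ and $s\le2\sigma$. Hence $\|F\|\le Ce^{-c/\sigma}$ there, with $c=81r^8/2$. The set $\{g\le\gamma(Ce^{-c/\sigma})^\theta\}$ is closed and convex, so it contains $H$, and therefore $x$. The last assertion follows from $m\le\|F\|$ on $K$. □

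*Remark 5.1* For $g=\Phi$, Theorem 5.1 gives $\rho(x)\ge c/\ln(1+1/\Phi(x))$ for all $x\notin S$ near $p$, with some $c>0$. So Theorem 4.2 is optimal up to its constant. The same lower bound holds for every other admissible lower semicontinuous quasiconvex gap function.

**Theorem 5.2** *For a Hadamard manifold $M$ of finite dimension $n$, the following statements are equivalent:*

(i) *$n\le2$, or $M$ has constant curvature;*

(ii) *every problem (1) that satisfies (H) for some $R$ has an admissible, convex and continuously differentiable gap function $g$ with $\rho\le\gamma g^\theta$ on $K$ for some $\gamma,\theta>0$;*

(iii) *every such problem with $F$ single-valued and Lipschitz has an admissible, lower semicontinuous and quasiconvex gap function $g$ with $\rho\le\gamma g^\theta$ on $K$ for some $\gamma,\theta>0$.*

*Proof* Since $\Phi$ is bounded on $K$, Theorems 3.1 and 4.1 give (i) ⇒ (ii) with $\theta=1/3$. Clearly, (ii) ⇒ (iii). If (i) fails, the problem of Theorem 5.1 violates (iii) as $x\to p$ in $\Omega\setminus S$. □

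*Remark 5.2* Consider the problem of Theorem 5.1.

(i) By Lemma 3.1, $h$ is admissible and $h\ge\frac49d^2(\cdot,S)$ on $\Omega$. Hence no lower semicontinuous quasiconvex function lies on $K$ between positive multiples of two positive powers of $h$. This gives a strong negative answer to the question of [7] on these manifolds.

(ii) There is no bifunction $\mathcal E$ on $K\times K$, lower semicontinuous and convex in its second argument, such that
$$\langle F(x),\exp_x^{-1}y\rangle\le\mathcal E(x,y)\le-\mathcal E(y,x).$$
Otherwise, the convex function $g:=\sup_y\mathcal E(y,\cdot)$ would satisfy $h\le g\le4r\|F\|$, contrary to Theorem 5.1. In linear spaces, $\langle F(x),y-x\rangle$ is such a bifunction; this is how a monotone variational inequality is written as a monotone equilibrium problem.

*Example 5.1* The hyperbolic plane and the positive quadrant with its logarithmic metric, which carry the examples of [6], fall under Theorem 4.1. By contrast, consider the symmetric positive definite matrices of any order at least two, with the affine-invariant metric, or the product $\mathbb H^2\times\mathbb R$. These manifolds have both flat and negatively curved tangent planes, so Theorem 5.1 applies to them.

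## 6 Conclusions

Under (H), a generalized mixed variational inequality on a Hadamard manifold is equivalent to the unconstrained minimization of a differentiable convex function. In dimension at most two and in constant curvature, this reformulation preserves Hölder error bounds, up to a change of exponent. On every other Hadamard manifold, the best general bound for an admissible convex reformulation is logarithmic.

We do not claim that the exponent $1/3$ in Theorem 4.1 is optimal, and we have not studied the cost of evaluating $\Phi$, which is defined through a convex envelope. Unbounded domains and the dependence of the constant in Theorem 4.2 on curvature and dimension are also left open.
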